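\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\wind}{\operatorname{wind}}

\begin{document}
\title{Eigenvalues of banded Toeplitz plus $\alpha$-Toeplitz sequences:
distribution results for almost every coupling, and examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an integer $\alpha\ge2$ and Laurent polynomials $f=\sum a_kz^k$ and $g=\sum b_kz^k$, consider the $\alpha$-Toeplitz matrix $T_{n,\alpha}(f)=[a_{r-\alpha s}]_{r,s=0}^{n-1}$ and the Toeplitz matrix $T_n(g)=[b_{r-s}]_{r,s=0}^{n-1}$. The first has only boundedly many nonzero eigenvalues. We ask whether adding it to the second can nevertheless change the eigenvalue distribution. Assume that $f\ne0$, that $g$ contains a negative power of $z$, and that $\alpha$ is coprime to the greatest common divisor of the exponents of $g$. For all $\varepsilon$ outside a set of Hausdorff dimension zero, we prove that $\{T_n(g)+\varepsilon T_{n,\alpha}(f)\}$ has an eigenvalue distribution which depends only on $g$. Its logarithmic potential is that of the Szeg\H{o} law where $g$ has negative winding number, and that of the Schmidt--Spitzer law where the winding number is nonnegative. If a negative winding number occurs, the coprimality assumption cannot be dropped. We also find the distribution for exponentially small couplings, when $g$ maps the unit circle diffeomorphically onto a curve and $f$ has no zero on the circle.
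\end{abstract}

\noindent{\bf AMS SC:} 15A18, 15B05, 47B35.

\section{Introduction}

Let $\alpha\ge 2$ be an integer and let $f(z)=\sum a_kz^k$ and $g(z)=\sum b_kz^k$ be Laurent polynomials. We consider the sum of a Toeplitz and an $\alpha$-Toeplitz matrix,
\[
A_n(\varepsilon)=T_n(g)+\varepsilon T_{n,\alpha}(f)=\left[b_{r-s}+\varepsilon a_{r-\alpha s}\right]_{r,s=0}^{n-1},\qquad \varepsilon\in\C .
\]
For instance, $n=7$, $\alpha=3$, $f=1$ and $g=b_{-1}z^{-1}+b_1z$ give
\begin{equation}\label{ex}
A_7(\varepsilon)=\begin{bmatrix}
\varepsilon&b_{-1}&0&0&0&0&0\\
b_1&0&b_{-1}&0&0&0&0\\
0&b_1&0&b_{-1}&0&0&0\\
0&\varepsilon&b_1&0&b_{-1}&0&0\\
0&0&0&b_1&0&b_{-1}&0\\
0&0&0&0&b_1&0&b_{-1}\\
0&0&\varepsilon&0&0&b_1&0
\end{bmatrix}.
\end{equation}
The eigenvalue equation of such a matrix links the unknowns near position $r$ with those near $r/\alpha$. It is a discrete relative of the pantograph equation \cite{Ise}.

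Ngondiep, Serra-Capizzano and Sesana \cite{NSS} found the singular value distribution of $\{T_{n,\alpha}(f)\}$. For a Laurent polynomial $f\neq0$ it gives mass $1/\alpha$ to $(0,\infty)$. The eigenvalues, considered afterwards in \cite{SeSe,Ngo}, behave differently: in the present setting all but boundedly many are zero. The eigenvalues of $T_n(g)$ were described by Schmidt and Spitzer \cite{SS} and by Hirschman \cite{Hir}. In general they do not follow the Szeg\H{o} law, that is, they are not distributed as the values of $g$ on the unit circle. Small random noise restores the Szeg\H{o} law \cite{BPZ,SV}; see \cite{OW,Bas} for further results, including exponentially small noise. The closest deterministic work known to us treats perturbations in the corners by means of Widom-type formulae; see \cite{KS} and the references there. Those perturbations have bounded rank, whereas the rank and the trace norm of $T_{n,\alpha}(f)$ are of order $n$ by \cite{NSS}.

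In this paper we ask how the eigenvalues of a banded Toeplitz sequence react to the addition of an $\alpha$-Toeplitz sequence. The answer depends on the orientation of the symbol curve. Put
\begin{equation}\label{Phi}
\Phi_\rho(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|g(\rho e^{\mathrm{i}x})-\lambda|\,dx .
\end{equation}
The Szeg\H{o} law has logarithmic potential $\Phi_1$, and the Schmidt--Spitzer law has potential $\inf_{\rho>0}\Phi_\rho$. Assume that $f\ne0$, that $g$ contains a negative power, and that $\alpha$ is coprime to the greatest common divisor of the exponents of $g$. We show in Theorem \ref{main} that, for $\varepsilon$ outside a set of Hausdorff dimension zero, the eigenvalues of $A_n(\varepsilon)$ have a limiting distribution with potential
\[
\Psi=\min_{0<\rho\le1}\Phi_\rho .
\]
In (\ref{ex}), for such $\varepsilon$, the limit is carried by the ellipse traced by $g$ if $|b_{-1}|>|b_1|$, and by its focal segment if $0<|b_{-1}|\le|b_1|$. No genericity is required of $f$ or $g$, and $\varepsilon$ may be multiplied by a factor which tends to zero subexponentially.

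The proof extends Widom's formula for $\det T_n(g-\lambda)$ (see \cite[Chapter 2]{BG}) to each power of $\varepsilon$. Every zero of $g-\lambda$ then contributes through all its $\alpha^t$-th roots. This propagation of poles is classical for Mahler equations \cite{Nis} and parallels the Dirichlet series in \cite{Ise}. The main difficulty is to show that the new terms do not cancel. We do so by continuing them in $\lambda$ until a zero reaches a periodic point of $z\mapsto z^\alpha$, where a theorem of Lang \cite{Lang} isolates a pole. Passing from one good value of a complex parameter to almost all values is a familiar device in resonance theory, see e.g.\ \cite{Chr}.

Section \ref{tools} contains the definitions and the two extremal cases. Section \ref{char} is devoted to the characteristic polynomial, and Section \ref{eig} to the distribution theorem and to examples. Exponentially small couplings are treated in Section \ref{gen}, under stronger assumptions on $f$ and $g$. Section \ref{fin} lists what remains open.

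\section{General definitions and tools}\label{tools}

We denote the unit circle by $\T$ and write
\begin{equation}\label{fg}
g(z)=\sum_{k=-q}^{p}b_kz^k,\quad q\ge1,\quad b_{-q}\ne0,\qquad f(z)=\sum_{|k|\le h}a_kz^k,
\end{equation}
where $p\ge0$, and $b_p\ne0$ if $p>0$. We set $N=p+q$ and
\[
d=\gcd\{k\ne0:\ b_k\ne0\},
\]
so that $g(\omega z)\equiv g(z)$ if and only if $\omega^d=1$. The characteristic polynomial is
\[
D_n(\lambda,\varepsilon)=\det(A_n(\varepsilon)-\lambda I_n)=\sum_{J\ge0}D_{n,J}(\lambda)\,\varepsilon^J .
\]
Note that $\|A_n(\varepsilon)\|\le\sum|b_k|+|\varepsilon|\sum|a_k|$. The potential of a compactly supported probability measure $\mu$ is $V_\mu(\lambda)=\int\log|\lambda-w|\,d\mu(w)$. It is subharmonic, and $\mu=\frac1{2\pi}\Delta V_\mu$.

\begin{definition}
Let $\{X_n\}$ be a sequence of $n\times n$ matrices with bounded norms, and let $\mu_n$ give mass $1/n$ to each eigenvalue of $X_n$, counted with multiplicity. We say that $\{X_n\}$ is \emph{distributed with potential $V$} if $\mu_n$ converges weakly to a measure $\mu$ with $V_\mu=V$ almost everywhere.
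\end{definition}

Here $V_{\mu_n}(\lambda)=\frac1n\log|\det(X_n-\lambda I_n)|$. If probability measures $\mu_n$ on a fixed compact set converge weakly to $\mu$, then
\begin{equation}\label{pot}
V_{\mu_n}\to V_\mu\ \text{ in }L^1_{\rm loc},\qquad
\limsup_{n\to\infty} V_{\mu_n}(\lambda_n)\le V_\mu(\lambda)\ \text{ whenever }\lambda_n\to\lambda .
\end{equation}
Both facts are standard; they follow on replacing the kernel by $\max\{\log|\lambda-w|,-M\}$ and letting $M\to\infty$.

\subsection{The two extremal cases, and the intermediate potential}

An entry $a_{r-\alpha s}$ can be nonzero only if $s\le(r+h)/2$, and hence only if
\begin{equation}\label{tri}
r,s\le h\qquad\text{or}\qquad s<r .
\end{equation}
Thus $T_{n,\alpha}(f)$ alone has at most $h+1$ nonzero eigenvalues.

For $T_n(g)$ alone, let $z_1,\dots,z_N$ be the zeros of $z^q(g(z)-\lambda)$, ordered by nondecreasing modulus. (If $p=0$ and $\lambda=b_0$, the missing zeros are put at infinity.) Jensen's formula gives
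\[
\Phi_\rho(\lambda)=\log|b_{-q}|-q\log\rho+\sum_{i=1}^N\log^+\frac{\rho}{|z_i|}.
\]
This is nonincreasing for $\rho\le|z_q|$ and nondecreasing for $\rho\ge|z_q|$. Therefore
\begin{align}
\Psi_\infty(\lambda)&:=\inf_{\rho>0}\Phi_\rho(\lambda)=\log|b_{-q}|+\sum_{i=1}^q\log\frac1{|z_i|},\notag\\
\Psi(\lambda)&:=\min_{0<\rho\le1}\Phi_\rho(\lambda)=\log|b_{-q}|+\sum_{i=1}^q\log^+\frac1{|z_i|}.\label{Psi}
\end{align}
The sequence $\{T_n(g)\}$ is distributed with potential $\Psi_\infty$; see \cite{SS,Hir} and \cite[Chapter 11]{BG}. The function $\Psi$ is continuous on $\C$, since the numbers $1/z_i$ are the zeros of a polynomial with leading coefficient $b_{-q}$.

For $\lambda\notin g(\T)$ let $m$ be the number of zeros with $|z_i|<1$. The winding number of $g(\T)$ about $\lambda$ is $\wind(\lambda)=m-q$, and
\begin{equation}\label{three}
\begin{cases}
\Psi_\infty<\Psi=\Phi_1&\text{where }\wind<0,\\
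\Psi_\infty=\Psi=\Phi_1&\text{where }\wind=0,\\
\Psi_\infty=\Psi<\Phi_1&\text{where }\wind>0.
\end{cases}
\end{equation}

\subsection{Regular discs}

An open disc $K$ is called \emph{regular} if the following holds near its closure: the zeros $z_1,\dots,z_N$, ordered by modulus, are finite, simple and holomorphic in $\lambda$; none has modulus $1$; and $|z_i|=|z_j|$ occurs only when $z_i^d\equiv z_j^d$.

Almost every point lies in a regular disc. Indeed, away from finitely many points the zeros are locally holomorphic, simple and nonconstant. If $|z_i|=|z_j|$ on a set of positive area, then $z_j=\omega z_i$ with $\omega$ constant, so $g(\omega z)\equiv g(z)$ and $\omega^d=1$.

On a regular disc $m$ is constant, and the indices split into \emph{packets} of $d$ consecutive indices, on each of which $z_i^d$ is the same. The sets $\{1,\dots,m\}$ and $I_0=\{1,\dots,q\}$ are unions of packets, the latter because $d$ divides $q$. We denote by $X$ the compact Riemann surface of the field $\C(\lambda,z_1,\dots,z_N)$. A rational expression in the zeros vanishes identically on $K$ if and only if it does so on $X$, and each $z_i$ takes every value on $X$.

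\section{The characteristic polynomial of $A_n(\varepsilon)$}\label{char}

\subsection{Upper bounds for the size and for the degree}

\begin{lemma}\label{upper}
For all $\lambda\in\C$ and $R>0$,
\[
\limsup_{n\to\infty}\frac1n\log\max_{|\varepsilon|\le R}|D_n(\lambda,\varepsilon)|\le\Psi(\lambda),\qquad
\limsup_{n\to\infty}\frac1n\log|D_n(\lambda,0)|\le\Psi_\infty(\lambda).
\]
\end{lemma}

\begin{proof}
Take $\rho\in(0,1)$ different from all $|z_i|$. A diagonal similarity multiplies the $(r,s)$ entry by $\rho^{r-s}$. It turns $T_n(g)-\lambda I_n$ into a matrix which differs in boundedly many bounded entries from a circulant $C_n$ with eigenvalues $g(\rho e^{2\pi\mathrm{i}j/n})-\lambda$. It turns $T_{n,\alpha}(f)$ into a matrix whose entries have absolute sum at most
\[
\sum_{s\ge0}\sum_{|k|\le h}|a_k|\rho^{(\alpha-1)s+k}<\infty .
\]
Hence $D_n=\det(C_n+E_n)$, where the trace norm $\|E_n\|_1$ is bounded uniformly in $n$ and $|\varepsilon|\le R$. Since $\|C_n^{-1}\|$ is bounded,
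\[
|D_n|\le|\det C_n|\exp(\|C_n^{-1}\|\,\|E_n\|_1)=\exp(n\Phi_\rho(\lambda)+o(n)).
\]
The first claim follows because $\Phi_\rho(\lambda)$ is continuous in $\rho$. For $\varepsilon=0$ the restriction $\rho<1$ is not needed.
\end{proof}

\begin{lemma}\label{degree}
The degree of $D_n(\lambda,\varepsilon)$ in $\varepsilon$ is $O(\sqrt n)$.
\end{lemma}

\begin{proof}
Consider a nonzero term of the Leibniz expansion, with permutation $\sigma$, in which $j$ columns take their entry from $\varepsilon T_{n,\alpha}(f)$. In these columns $\sigma(s)-s\ge(\alpha-1)s-h$, and in the others $\sigma(s)-s\ge-q$. Since $\sum_s(\sigma(s)-s)=0$, we get $(\alpha-1)j(j-1)/2\le hj+qn$.
\end{proof}

\subsection{An expansion of Widom type}

For integers $t\ge0$ and $r$ define
\begin{equation}\label{y}
y_{t,r}(\zeta)=\frac1{\alpha^t}\sum_{w^{\alpha^t}=\zeta}w^{-r}\prod_{k=0}^{t-1}\frac{f(w^{\alpha^k})}{g(w^{\alpha^k})-g(\zeta)} .
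\end{equation}
By symmetry in the $w$'s this is a rational function of $\zeta$, and
\begin{equation}\label{shift}
y_{0,r}(\zeta)=\zeta^{-r},\qquad y_{t,r+\alpha^t}(\zeta)=\zeta^{-1}y_{t,r}(\zeta).
\end{equation}
In what follows $I$ denotes a subset of $\{1,\dots,N\}$ with $q$ elements. For $t=(t_i)\in\N^I$ we set $|t|=\sum t_i$ and
\[
W_{I,t}(n)=\det\left[y_{t_i,n+l}(z_i)\right]_{i\in I,\ 0\le l<q}.
\]
Given a regular disc $K$, let $S_J$ be the set of $\lambda\in K$ at which $z_i^{\alpha^k}=z_j$ for some $i,j$ and some $1\le k\le J$. It is finite, since $z_i$ is then a zero of $g(z^{\alpha^k})-g(z)\not\equiv0$.

\begin{proposition}\label{widom}
Let $K$ be regular and $J\ge0$. There are holomorphic functions $\beta_{I,j}$ on $K\setminus S_J$, $0\le j\le J$, with $\beta_{I,0}$ free of zeros, such that for $n>h\alpha^J$
\begin{equation}\label{expansion}
D_{n,J}=\big((-1)^qb_{-q}\big)^n\sum_I\ \sum_{t\in\N^I,\ |t|\le J}(-1)^{|t|}\,\beta_{I,J-|t|}\,W_{I,t}(n)\qquad\text{on }K\setminus S_J .
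\end{equation}
\end{proposition}

\begin{proof}
We first reduce $D_n$ to a determinant of order $q$. Consider the system
\begin{equation}\label{system}
\sum_{s\ge0}(b_{r-s}-\lambda\delta_{rs}+\varepsilon a_{r-\alpha s})\,u_s=0,\qquad r\ge0,
\end{equation}
where the $u_s$ are formal power series in $\varepsilon$. As $b_{-q}\ne0$, it can be solved recursively, one power of $\varepsilon$ at a time, for any $u_0,\dots,u_{q-1}$. For $0\le k<q$ let $u^{(k)}$ be the solution with $u^{(k)}_s=\delta_{ks}$ for $s<q$. Its coefficients are polynomials in $\lambda$.

Let $n>h$. The first $n$ equations form an $n\times(n+q)$ matrix $M$, whose first $n$ columns are $A_n(\varepsilon)-\lambda I_n$. Let $M'$ consist of its last $n$ columns. By (\ref{tri}), $M'$ is lower triangular with diagonal entries $b_{-q}$, apart from its leading block of order $h+1$. Hence $\det M'=b_{-q}^n\gamma(\lambda,\varepsilon)$, where the polynomial $\gamma$ does not depend on $n$ and $\gamma(\lambda,0)=1$. Append the rows $[\,0\,|\,I_q\,]$ to $M$, which gives a square matrix of determinant $D_n$. Multiply it on the right by the unit lower triangular matrix obtained from $I_{n+q}$ by replacing the first $q$ columns with the truncations of the $u^{(k)}$. The product has a zero upper left block of size $n\times q$, and so
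\begin{equation}\label{cas}
D_n=\big((-1)^qb_{-q}\big)^n\,\gamma(\lambda,\varepsilon)\,\det\big[u^{(k)}_{n+l}\big]_{k,l=0}^{q-1}.
\end{equation}

Next we compute a solution $u=u^{(k)}$. Write $U(z)=\sum_su_sz^s=\sum_j\varepsilon^jU_j(z)$. System (\ref{system}) says that
\[
(g(z)-\lambda)U(z)+\varepsilon f(z)U(z^\alpha)=\sum_j\varepsilon^jR_j(z),
\]
where each $R_j$ is a finite combination of negative powers of $z$. Put
\[
F_t(z)=\prod_{v=0}^{t-1}\frac{f(z^{\alpha^v})}{g(z^{\alpha^v})-\lambda}.
\]
With $U_{-1}=0$, iteration gives, for $0\le t\le j+1$,
\begin{equation}\label{iter}
U_j(z)=\sum_{v=0}^{t-1}(-1)^vF_v(z)\frac{R_{j-v}(z^{\alpha^v})}{g(z^{\alpha^v})-\lambda}+(-1)^tF_t(z)\,U_{j-t}(z^{\alpha^t}).
\end{equation}
Let $j\le J$ and $\lambda\notin S_J$. The sets $\{w:g(w^{\alpha^t})=\lambda\}$, $0\le t\le J$, are then pairwise disjoint. By (\ref{iter}) with $t=j+1$, the power series $U_j$ is a rational function. It is $O(|z|^{h\alpha^J})$ at infinity, and its finite poles are simple and lie in the sets with $t\le j$.

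Let $B_{i,j}/(1-z/z_i)$ be the principal part of $U_j$ at $z_i$; the coefficient $B_{i,j}$ is holomorphic on $K\setminus S_J$. If $w^{\alpha^t}=z_i$ with $t\le j$, then $F_t$ and the sum in (\ref{iter}) are regular at $w$. So the principal part of $U_j$ at $w$ is
\[
\frac{(-1)^t\alpha^{-t}F_t(w)B_{i,j-t}}{1-z/w}.
\]
Set $B_i^{(k)}(\varepsilon)=\sum_{j\le J}B_{i,j}\varepsilon^j$. Expanding the partial fractions we obtain, for $r>h\alpha^J$,
\[
u_r^{(k)}\equiv\sum_{i=1}^NB_i^{(k)}(\varepsilon)\sum_{t=0}^J(-\varepsilon)^t\,y_{t,r}(z_i)\pmod{\varepsilon^{J+1}}.
\]
Insert this in (\ref{cas}) and use the Cauchy--Binet formula. This gives (\ref{expansion}), where $\beta_{I,j}$ is the coefficient of $\varepsilon^j$ in $\gamma\det[B_i^{(k)}(\varepsilon)]_{i\in I,\,0\le k<q}$.

Finally, $B_i^{(k)}(0)=-R_0^{(k)}(z_i)/(z_ig'(z_i))$, where $R_0^{(k)}=b_{-q}z^{k-q}+\cdots$ is the part of $z^kg(z)$ with negative exponents. These $q$ functions form a basis of the span of $z^{-q},\dots,z^{-1}$. Hence $\beta_{I,0}$ is a nonzero multiple of a Vandermonde determinant with distinct nodes.
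\end{proof}

\section{Eigenvalues of Toeplitz plus $\alpha$-Toeplitz sequences}\label{eig}

We allow the coupling to depend on $n$; the choice $\eta_n=1$ gives a fixed coupling.

\begin{theorem}\label{main}
Let $\alpha\ge2$, let $g$ be as in $(\ref{fg})$, and let $\{\eta_n\}$ be a bounded complex sequence with $|\eta_n|^{1/n}\to1$.
\begin{itemize}
\item[\rm(a)] Suppose that $\gcd(d,\alpha)=1$, or that no winding number of $g$ is negative. For every Laurent polynomial $f\ne0$ there is a set $\mathcal E\subset\C$ of Hausdorff dimension zero, depending on $f,g,\alpha$ and $\{\eta_n\}$, such that for $\varepsilon\notin\mathcal E$ the sequence $\{T_n(g)+\varepsilon\eta_nT_{n,\alpha}(f)\}$ is distributed with the potential $\Psi$ of $(\ref{Psi})$.
\item[\rm(b)] If $\gcd(d,\alpha)>1$ and some winding number is negative, then for $f=1$ this conclusion fails for every $\varepsilon$.
\end{itemize}
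\end{theorem}

Lemma \ref{upper} provides the upper bound. For the lower bound we look in (\ref{expansion}) for a term which is almost of size $e^{n\Psi}$. By (\ref{shift}), the row of $z_i$ in $W_{I,t}(n)$ carries the factor $|z_i|^{-n/\alpha^{t_i}}$. We therefore want $I=I_0$, with $t_i=0$ when $|z_i|<1$ and $t_i$ large when $|z_i|>1$. We must show that such a term is nonzero and that the other terms do not cancel it.

\subsection{Some preparatory results}

We use the following theorem of Lang, with proofs due to Ihara, Serre and Tate \cite{Lang}. If an irreducible curve in $(\C\setminus\{0\})^2$ contains infinitely many points whose coordinates are roots of unity, then it has the form $\{(\omega_1s^{k_1},\omega_2s^{k_2}):s\ne0\}$, with roots of unity $\omega_1,\omega_2$ and coprime integers $k_1,k_2$.

\begin{lemma}\label{torsion}
If some winding number of $g$ is nonzero, then only finitely many pairs $(z,w)$ of roots of unity satisfy $g(z)=g(w)$ and $z^d\ne w^d$.
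\end{lemma}

\begin{proof}
Otherwise infinitely many such pairs lie on one component of the curve $g(z)=g(w)$, and Lang's theorem gives $g(\omega_1s^{k_1})\equiv g(\omega_2s^{k_2})$. Comparing the exponents of largest modulus, we find $|k_1|=|k_2|=1$. If the component is $w=\omega z$, then $\omega^d=1$ and it contains none of the pairs. If it is $w=\omega/z$, then $g$ is invariant under a map which reverses the orientation of $\T$, so all winding numbers vanish.
\end{proof}

In the next two lemmas $K$ is a regular disc with $m<q$. Let $\Gamma$ be the group of permutations of $I_0$ which preserve every packet. For $t\in\N^q$ put
\[
Z(t,n)=\sum_{\sigma\in\Gamma}W_{I_0,t\circ\sigma}(n).
\]
By (\ref{shift}), for $T\ge\max t_i$ and every integer $n'$,
\begin{equation}\label{Zshift}
Z(t,n+d\alpha^Tn')=Z(t,n)\prod_{i=1}^qz_i^{-d\alpha^{T-t_i}n'} .
\end{equation}
Fix integers $\nu_0,\nu_1,\dots$ with $\nu_{T+1}\equiv\nu_T\pmod{d\alpha^T}$. We call $t$ \emph{admissible} if $Z(t,\nu_T)\not\equiv0$ for $T\ge\max t_i$. By (\ref{Zshift}) the choice of $T$ does not matter. The vector $t=0$ is admissible, by Vandermonde's formula.

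\begin{lemma}\label{pole}
Assume $\gcd(d,\alpha)=1$ and $f\ne0$. If $t$ is admissible and $t_c=0$, then there are arbitrarily large $L$ such that replacing $t_c$ by $L$ gives an admissible vector.
\end{lemma}

\begin{proof}
Let $T=\max t_i$. Let $S\subset X$ consist of the zeros of $Z(t,\nu_T)$, the zeros and poles of the $z_i$, and the poles of the functions $y_{t_j,\nu_T+l}(z_i)$ for $i,j\le q$ and $0\le l<q$. This set is finite. Take a prime $\ell$, a primitive $\ell$-th root of unity $\zeta_0$, and a point $P\in X$ with $z_c(P)=\zeta_0$. For every sufficiently large $\ell$:
\begin{itemize}
\item[-] $\ell$ does not divide $d\alpha$, and $P\notin S$;
\item[-] no root of unity of order divisible by $\ell$ is a zero of $f$ or of $g'$, or occurs in a pair of Lemma \ref{torsion}.
\end{itemize}
Let $L_0$ and $L_1$ be the multiplicative orders of $\alpha$ modulo $d\ell$ and modulo $\ell$. Then $L_1$ divides $L_0$ and $L_0\ge\log_\alpha\ell$, so we may assume $L_0\ge T$. We show that one of the values $L=jL_0$, $1\le j\le d$, has the required property. Let $t^{(j)}$ be the corresponding vector, and let $\nu=\nu_{dL_0}$.

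Expand the determinant belonging to $\sigma$ along the row $\sigma^{-1}(c)$. With $i$ running over the packet of $c$, this gives
\[
Z(t^{(j)},\nu)=\sum_i\sum_{l=0}^{q-1}\varphi_{i,l}\,y_{L,\nu+l}(z_i),\qquad
Z(t,\nu)=\sum_i\sum_{l=0}^{q-1}\varphi_{i,l}\,z_i^{-\nu-l}.
\]
The functions $\varphi_{i,l}$ do not depend on $j$, and by (\ref{shift}) they are finite at $P$. Put $\zeta_i=z_i(P)$, so that $\zeta_i^d=\zeta_0^d$, and $\xi_i=\sum_l\varphi_{i,l}(P)\zeta_i^{-\nu-l}$. Since $P\notin S$, relation (\ref{Zshift}) gives
\begin{equation}\label{xi}
\sum_i\xi_i\ne0 .
\end{equation}

Near $P$ we have $z_i=\zeta_ie^x$, where $x=\log(z_c/\zeta_0)$ is nonconstant and vanishes at $P$. The points $w$ in the sum (\ref{y}) for $y_{L,r}(z_i)$ are $w_0e^{x/\alpha^L}$ with $w_0^{\alpha^L}=\zeta_i$. The denominators are
\begin{equation}\label{den}
g\big(w_0^{\alpha^k}e^{\alpha^{k-L}x}\big)-g(\zeta_0e^x),\qquad0\le k<L .
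\end{equation}
By the choice of $\ell$, (\ref{den}) vanishes at $x=0$ exactly when $w_0^{d\alpha^k}=\zeta_0^d$. In that case it equals $(\alpha^{k-L}-1)\zeta_0g'(\zeta_0)x+O(x^2)$, so the zero is simple. Raising $w_0^{d\alpha^k}=\zeta_0^d$ to the power $\alpha^{L-k}$ shows moreover that $L_1$ divides $L-k$, and hence $k$. Each summand of (\ref{y}) thus has a pole in $x$ of order at most $L/L_1$.

This order is reached only if (\ref{den}) vanishes for $k=0$. Then $w_0^{d\ell}=1$, and so $w_0=w_0^{\alpha^L}=\zeta_i$. Conversely, for $w_0=\zeta_i$ the expression (\ref{den}) vanishes for all multiples $k$ of $L_1$. For this $w_0$ all the denominators are independent of $i$, because $g$ is a function of $z^d$. The product of the numerators at $x=0$ is $\Theta_i^{\,j}$, where
\[
\Theta_i=\prod_{k=0}^{L_0-1}f(\zeta_i^{\alpha^k})\ne0 .
\]
Consequently, with a constant $\kappa_j\ne0$,
\begin{equation}\label{lead}
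\lim_{x\to0}x^{L/L_1}Z(t^{(j)},\nu)=\kappa_j\sum_i\Theta_i^{\,j}\xi_i .
\end{equation}
Write $\prod_i(1-s/\Theta_i)=1-\sum_{j=1}^dc_js^j$. Then $\sum_jc_j\Theta_i^{\,j}=1$ for each $i$, and hence $\sum_i\xi_i=\sum_jc_j\sum_i\Theta_i^{\,j}\xi_i$. By (\ref{xi}), the limit (\ref{lead}) is nonzero for some $j$.
\end{proof}

The next lemma identifies the terms of (\ref{expansion}) whose dependence on $n$ can compete with that of a given one. Put $\chi_i=z_i'/z_i$, the derivative being taken in $\lambda$. These functions are nonzero, and they coincide within each packet.

\begin{lemma}\label{sep}
There is a constant $C$ with the following property. Let $t\in\N^q$ satisfy
\begin{equation}\label{gaps}
t_1=\dots=t_m=0,\qquad t_c\ge t_1+\dots+t_{c-1}+C\quad(m<c\le q).
\end{equation}
Suppose that $t'\in\N^I$, that $|t'|\le|t|$, and that $\sum_{i\in I}\alpha^{-t'_i}\chi_i=\sum_{i\in I_0}\alpha^{-t_i}\chi_i$. Then $I$ contains $m+1,\dots,q$; on these indices $t'$ is a rearrangement of $t$ within packets; and $t'$ vanishes on the rest of $I$.
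\end{lemma}

\begin{proof}
The additive group $\Lambda$ generated by $\chi_1,\dots,\chi_N$ is free abelian of finite rank. On its rational span take the maximum norm with respect to a basis of $\Lambda$, so that nonzero elements of $\Lambda$ have norm at least $1$. Choose an integer $C_0$ with $\alpha^{C_0}>\max\|\chi_i\|$, and set $C=3C_0+1$.

For $c=q,q-1,\dots,m+1$ we find a new index $i\in I$, in the packet of $c$, with $t'_i=t_c$. Suppose this has been done for the values larger than $c$. Let $I'$ be the set of the $c$ unused indices of $I$, and let $s=t_1+\dots+t_{c-1}$. Then
\[
\sum_{i\in I'}t'_i\le s+t_c,\qquad \sum_{i\in I'}\alpha^{-t'_i}\chi_i-\alpha^{-t_c}\chi_c\in\alpha^{-s}\Lambda .
\]
Choose $i\in I'$ with $t'_i$ maximal. If $t'_i\le t_c-C_0$, then $\alpha^{-C_0}\chi_c\in\Lambda$, which is impossible because its norm lies in $(0,1)$. So $t'_i>t_c-C_0$, and the other entries of $t'$ on $I'$ are less than $s+C_0$. It follows that
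\[
\alpha^{s+C_0}\big(\alpha^{-t'_i}\chi_i-\alpha^{-t_c}\chi_c\big)\in\Lambda .
\]
This element has norm less than $2\alpha^{s+3C_0-t_c}\le1$, so it is zero. Thus one of $z_i,z_c$ is a constant $\omega$ times the $\alpha^k$-th power of the other, where $k=|t'_i-t_c|$. This gives $g(\omega z^{\alpha^k})\equiv g(z)$, whence $k=0$ and $\omega^d=1$, as required.

The indices found exhaust $\{m+1,\dots,q\}$, because this set is a union of packets. Their entries add up to $|t|$, so the remaining entries of $t'$ vanish.
\end{proof}

\begin{lemma}\label{sums}
Let $H_1,\dots,H_M$ and $E_1,\dots,E_M$ be holomorphic on a disc, with $H_1\not\equiv0$ and all $E_j$ free of zeros. Assume $|E_j/E_1|<1$ for each $j\ge2$ for which $E_j/E_1$ is constant. Then every infinite set of positive integers $k$ has an infinite subset along which, for some $\lambda$ in the disc,
\[
\liminf\frac1k\log\Big|\sum_jH_j(\lambda)E_j(\lambda)^k\Big|\ge\log|E_1(\lambda)| .
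\]
\end{lemma}

\begin{proof}
Collecting proportional $E_j$, write the sum as $\sum_jG_{j,k}\widetilde E_j^{\,k}$. Here the $\widetilde E_j$ are pairwise nonproportional, $\widetilde E_1=E_1$, the $G_{j,k}$ lie in the span of $H_1,\dots,H_M$, and $G_{1,k}\to H_1$. Fix a norm on this span. After passing to a subsequence and discarding terms which vanish along it, we have
\[
\frac1k\log\|G_{j,k}\|\to\kappa_j\in[-\infty,\infty),\qquad \frac{G_{j,k}}{\|G_{j,k}\|}\to G_j\not\equiv0,
\]
with $\kappa_1=0$. For almost every $\lambda$ no $G_j(\lambda)$ vanishes, and the finite numbers among $\kappa_j+\log|\widetilde E_j(\lambda)|$ are distinct. The term with the largest of these numbers then dominates the sum.
\end{proof}

\subsection{A lower bound for one coefficient}

\begin{proposition}\label{lower}
Under the assumptions of Theorem $\ref{main}$(a), let $K$ be regular and $\delta>0$. Every infinite set of sizes $n$ has an infinite subset along which, for some fixed $J\ge0$ and $\lambda\in K$,
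\[
\liminf\frac1n\log|D_{n,J}(\lambda)|\ge\Psi(\lambda)-\delta .
\]
\end{proposition}

\begin{proof}
If $m\ge q$, take $J=0$. The term $I=I_0$ dominates (\ref{expansion}), since $I_0$ is a union of packets. Hence $\frac1n\log|D_{n,0}|\to\Psi_\infty=\Psi$ on $K$.

Let $m<q$, so that $\gcd(d,\alpha)=1$ by assumption. By a diagonal argument we may suppose that, for every $T$, the residue of $n$ modulo $d\alpha^T$ is eventually a constant $\nu_T$. Starting from $t=0$, apply Lemma \ref{pole} for $c=m+1,\dots,q$ in turn. We obtain an admissible $t$ which satisfies (\ref{gaps}) and
\begin{equation}\label{loss}
\sum_{i=m+1}^q\alpha^{-t_i}\log|z_i|\le\delta\qquad\text{on }K .
\end{equation}
Put $J=|t|$, shrink $K$ so as to avoid $S_J$, and write $n=\nu_J+d\alpha^Jk$. By (\ref{shift}), for $|t'|\le J$,
\[
W_{I,t'}(n)=W_{I,t'}(\nu_J)\,E_{I,t'}^{\,k},\qquad E_{I,t'}=\prod_{i\in I}z_i^{-d\alpha^{J-t'_i}} .
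\]
Let $E_1=E_{I_0,t}$. The terms of the double sum in (\ref{expansion}) with $I=I_0$ and $t'\in\{t\circ\sigma:\sigma\in\Gamma\}$ add up to $H_1E_1^k$. Here $H_1$ is a nonzero constant times $\beta_{I_0,0}Z(t,\nu_J)$, and so $H_1\not\equiv0$.

Consider any other term for which $E_{I,t'}/E_1$ is constant. Taking logarithmic derivatives, we can apply Lemma \ref{sep}. It shows that $I=I''\cup\{m+1,\dots,q\}$, where $I''\ne\{1,\dots,m\}$ has $m$ elements, and that
\[
|E_{I,t'}/E_1|=\prod_{i=1}^m|z_i|\Big/\prod_{i\in I''}|z_i|<1 .
\]
By Lemma \ref{sums}, along a subsequence and for some $\lambda\in K$,
\[
\liminf\frac1n\log|D_{n,J}(\lambda)|\ge\log|b_{-q}|-\sum_{i=1}^q\alpha^{-t_i}\log|z_i| .
\]
By (\ref{Psi}) and (\ref{loss}), the right-hand side is at least $\Psi(\lambda)-\delta$.
\end{proof}

\subsection{Eigenvalue distribution for the sequence $\{A_n(\varepsilon\eta_n)\}$}

\begin{proof}[Proof of Theorem \ref{main}(a)]
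Let $K$ be regular. Choose $(\lambda_n,\varepsilon_n)$ which maximizes $e^{-n\Psi(\lambda)}|D_n(\lambda,\varepsilon\eta_n)|$ over $\lambda\in\overline K$ and $|\varepsilon|\le1$, and put $P_n(\varepsilon)=D_n(\lambda_n,\varepsilon\eta_n)$. By Cauchy's inequality the maximum is at least $e^{-n\Psi(\lambda)}|\eta_n|^J|D_{n,J}(\lambda)|$, for all $J$ and all $\lambda\in K$. Proposition \ref{lower} applies to every subsequence and every $\delta$, and $|\eta_n|^{1/n}\to1$. Therefore
\begin{equation}\label{max}
\liminf_{n\to\infty}\Big(\frac1n\log|P_n(\varepsilon_n)|-\Psi(\lambda_n)\Big)\ge0 .
\end{equation}
In particular $P_n\not\equiv0$ for large $n$, and by Lemma \ref{degree} it has $O(\sqrt n)$ zeros.

Let $\mathcal E_K$ be the set of points which, for infinitely many $n$, lie within $\delta_n=\exp(-n^{1/4})$ of a zero of $P_n$. Since $\sum_n\sqrt n\,\delta_n^s<\infty$ for all $s>0$, this set has Hausdorff dimension zero. If $\varepsilon\notin\mathcal E_K$ and $n$ is large, then each zero $\xi$ of $P_n$ satisfies
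\[
\frac{|\varepsilon-\xi|}{|\varepsilon_n-\xi|}\ge\frac{|\varepsilon-\xi|}{|\varepsilon-\xi|+|\varepsilon|+1}\ge\frac{\delta_n}{|\varepsilon|+2}.
\]
Hence $|P_n(\varepsilon)|\ge|P_n(\varepsilon_n)|\exp(-O(n^{3/4}))$, and (\ref{max}) holds with $\varepsilon$ in place of $\varepsilon_n$. Let $\mathcal E$ be the union of the sets $\mathcal E_K$ over the regular discs with rational centre and radius. It has Hausdorff dimension zero.

Fix $\varepsilon\notin\mathcal E$, and let $\mu$ be a weak limit point of the eigenvalue measures of $A_n(\varepsilon\eta_n)$. By (\ref{max}) and the second part of (\ref{pot}), the closure of each of these discs contains a point where $V_\mu\ge\Psi$. Such points are therefore dense. As $V_\mu$ is upper semicontinuous and $\Psi$ is continuous, $V_\mu\ge\Psi$ everywhere. By Lemma \ref{upper} and the first part of (\ref{pot}), $V_\mu\le\Psi$ almost everywhere. So every limit point has potential $\Psi$, and the whole sequence converges.
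\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $d_1=\gcd(d,\alpha)$ and write $g(z)=g_1(z^{d_1})$. By (\ref{Phi}), the symbols $g$ and $g_1$ have the same $\Psi$ and the same $\Psi_\infty$. Group the indices by their residue modulo $d_1$. Then $T_n(g)$ is block diagonal, with blocks $T_{n_j}(g_1)$ of order $n_j=n/d_1+O(1)$. All nonzero rows of $T_{n,\alpha}(1)$ belong to the residue $0$. Thus $A_n(\varepsilon\eta_n)$ is block triangular, and only one diagonal block changes, into $T_{n_0}(g_1)+\varepsilon\eta_nT_{n_0,\alpha}(1)$. Lemma \ref{upper} gives
\[
\limsup_{n\to\infty}\frac1n\log|D_n(\lambda,\varepsilon\eta_n)|\le\frac1{d_1}\Psi(\lambda)+\Big(1-\frac1{d_1}\Big)\Psi_\infty(\lambda).
\]
By (\ref{three}) this is less than $\Psi(\lambda)$ on the nonempty open set where $\wind<0$. The claim follows from (\ref{pot}).
\end{proof}

\subsection{Special cases and examples}

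By (\ref{three}), the limit in Theorem \ref{main}(a) is the Szeg\H{o} law exactly when no winding number is positive. It is the Schmidt--Spitzer law exactly when none is negative. This gives the statement made about (\ref{ex}), where $d=1$ and the ellipse is traced clockwise precisely when $|b_{-1}|>|b_1|$.

\begin{example}
Let $g=-z^{-2}+z^{-1}+z+z^2$, so that $d=1$ and $g(e^{\mathrm{i}x})=2\cos x+2\mathrm{i}\sin2x$. The curve is a figure eight, with winding number $-1$ in the left lobe and $+1$ in the right lobe. Take any $\alpha\ge2$, any $f\ne0$ and $\varepsilon\notin\mathcal E$. In the half-plane $\operatorname{Re}\lambda<0$ the limit coincides with the Szeg\H{o} law, so half of the eigenvalues approach the left loop. In the half-plane $\operatorname{Re}\lambda>0$ it coincides with the limit for $T_n(g)$.
\end{example}

\begin{example}
Explicit couplings can be given for the Jordan block, $g=z^{-1}$, with $f=1$. For \emph{every} real $\varepsilon<0$ the eigenvalues of $A_n(\varepsilon)$ become uniformly distributed on $\T$.

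Indeed, here $\Psi=\log^+|\lambda|$ and $(-1)^nD_n=u_n$, where $u_0=1$ and $u_{r+1}=\lambda u_r-\varepsilon u_{r/\alpha}$, the last term being present only if $\alpha$ divides $r$. This polynomial in $\lambda$ and $-\varepsilon$ has nonnegative coefficients, so $|D_n(|\lambda|,\varepsilon)|\ge|\varepsilon|^J|D_{n,J}(\lambda)|$. Let $\mu$ be a limit point of the eigenvalue measures. Proposition \ref{lower}, with $K=\{|\lambda-\frac12|<\frac14\}$, and (\ref{pot}) show that $V_\mu\ge0$ at some point of $[\frac14,\frac34]$. By Lemma \ref{upper} and the maximum principle, $V_\mu=0$ in the open unit disc. Thus $\mu$ has no mass there, and $V_\mu(0)=0$ places it on $\T$. The vanishing of $V_\mu$ in the disc then shows that all its nonconstant Fourier coefficients are zero.
\end{example}

\begin{remark}
If $p\ge1$, the theorem can be applied to $g(1/z)$. By transposition, if $\gcd(d,\alpha)=1$ and $f\ne0$, the sequence $\{T_n(g)+\varepsilon T_{n,\alpha}(f)^T\}$ is distributed with potential $\min_{\rho\ge1}\Phi_\rho$, again for $\varepsilon$ outside a set of dimension zero. The two signs of the winding number exchange roles.
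\end{remark}

\section{Generalization to exponentially small couplings}\label{gen}

For $\tau>0$ put
\[
\Psi_\tau(\lambda)=\log|b_{-q}|+\sum_{i=1}^q\max_{t\in\N}\Big(\frac1{\alpha^t}\log\frac1{|z_i|}-\tau t\Big).
\]
Unlike $\Psi$, this potential depends on $\alpha$ as soon as a winding number is negative. Where the zeros are finite, it tends to $\Psi$ as $\tau\to0$ and to $\Psi_\infty$ as $\tau\to\infty$. In the next result there is no exceptional set of couplings.

\begin{theorem}\label{small}
Let $\alpha\ge2$ and let $f,g$ be as in $(\ref{fg})$. Assume that $g$ is injective on $\T$, and that $g'$ and $f$ have no zeros on $\T$. If $\frac1n\log|\varepsilon_n|\to-\tau$ with $0<\tau<\infty$, then $\{A_n(\varepsilon_n)\}$ is distributed with potential $\Psi_\tau$.
\end{theorem}

\begin{proof}
By (\ref{pot}) it suffices to prove that $\frac1n\log|D_n(\lambda,\varepsilon_n)|\to\Psi_\tau(\lambda)$ for almost every $\lambda$ in a regular disc $K$. Injectivity gives $d=1$ and $m\ge q-1$.

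We first check that $W_{I_0,t}(\nu)\not\equiv0$ for all $t=(0,\dots,0,L)$ and all $\nu$. This is clear for $L=0$. For $L\ge1$, up to a factor which is not identically zero, $W_{I_0,t}(\nu)$ equals
\begin{equation}\label{one}
\sum_{w^{\alpha^L}=z_q}w^{-\nu}\prod_{i=1}^{q-1}(w^{-1}-z_i^{-1})\prod_{k=0}^{L-1}\frac{f(w^{\alpha^k})}{g(w^{\alpha^k})-g(z_q)} .
\end{equation}
The point $\zeta_0=\exp(2\pi\mathrm{i}/(\alpha^L-1))$ has exact period $L$ under $z\mapsto z^\alpha$. Take $P\in X$ with $z_q(P)=\zeta_0$. For $i<q$ the values $z_i^{-1}(P)$ are finite, and they differ from $\zeta_0^{-1}$ because $g'(\zeta_0)\ne0$. By injectivity, a denominator in (\ref{one}) vanishes at $P$ exactly when $w^{\alpha^k}=\zeta_0$, which forces $k=0$ and $w=\zeta_0$. The corresponding numerator is nonzero, so (\ref{one}) has a pole at $P$.

Remove from $K$ the zeros of all these determinants, the sets $S_J$, and the points where a maximum in the definition of $\Psi_\tau$ is attained twice. This is a null set. Fix a remaining $\lambda$. Since $|z_i|<1$ for $i<q$, the maximizers form a vector $t^*=(0,\dots,0,L)$. Choose $J\ge L$ with $\Psi(\lambda)-\tau J<\Psi_\tau(\lambda)$. Lemma \ref{upper} and Cauchy's inequality give
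\[
\sum_{j>J}|\varepsilon_n|^j|D_{n,j}(\lambda)|\le\exp\big(n(\Psi(\lambda)-\tau J+o(1))\big),
\]
which is negligible.

By (\ref{expansion}), the sum over $j\le J$ consists of finitely many terms, indexed by $(I,t,j)$ with $|t|\le j$. By (\ref{shift}), the exponential growth rate of such a term is at most
\[
\log|b_{-q}|+\sum_{i\in I}\Big(\frac1{\alpha^{t_i}}\log\frac1{|z_i|}-\tau t_i\Big)-\tau(j-|t|).
\]
The maximum over $t_i$ of the expression in parentheses is strictly decreasing in $|z_i|$, and the moduli $|z_i|$ are distinct. So the bound is less than $\Psi_\tau(\lambda)$, except for the term $(I_0,t^*,L)$. That term has rate exactly $\Psi_\tau(\lambda)$, because $\beta_{I_0,0}(\lambda)\ne0$ and $W_{I_0,t^*}(\nu)\ne0$ at $\lambda$ for $0\le\nu<\alpha^L$.
\end{proof}

\begin{example}
For the Jordan block $z_1=1/\lambda$, and so $\Psi_\tau(\lambda)=\max_{t\ge0}(\alpha^{-t}\log|\lambda|-\tau t)$. If $f$ has no zeros on $\T$, the limiting distribution for $T_n(z^{-1})+e^{-\tau n}T_{n,\alpha}(f)$ is therefore carried by infinitely many circles. The circle
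\[
|\lambda|=\exp\Big(-\frac{\tau\alpha^k}{\alpha-1}\Big),\qquad k=1,2,\dots,
\]
has uniformly distributed mass $(\alpha-1)/\alpha^k$. In particular, the condition $|\eta_n|^{1/n}\to1$ in Theorem \ref{main} cannot be replaced by any exponential rate of decay.
\end{example}

\section{Conclusions and future work}\label{fin}

An $\alpha$-Toeplitz matrix with a Laurent polynomial symbol has almost no nonzero eigenvalues, yet it can move a positive fraction of the eigenvalues of a banded Toeplitz matrix. If $f\ne0$, $\gcd(d,\alpha)=1$ and the coupling avoids a set of dimension zero, it restores the Szeg\H{o} potential where the winding number is negative and leaves the potential unchanged where it is nonnegative.

Several points remain open. The exceptional set must contain $0$ when a winding number is negative, and we do not know whether a nonzero coupling can ever be exceptional. For $\gcd(d,\alpha)>1$ we have not determined the symbols $f$ for which the conclusion of Theorem \ref{main}(a) survives. The number and the location of the outlying eigenvalues have not been studied here, nor have non-polynomial symbols or the block and multilevel structures of \cite{NSS}.

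\begin{thebibliography}{99}
\bibitem{Bas} A. Basak, Spectral properties of random perturbations of non-normal Toeplitz matrices, arXiv:2509.13274.
\bibitem{BPZ} A. Basak, E. Paquette, O. Zeitouni, Spectrum of random perturbations of Toeplitz matrices with finite symbols, \emph{Trans. Amer. Math. Soc.} 373 (2020), 4999--5023.
\bibitem{BG} A. B\"ottcher, S. M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}, SIAM, Philadelphia, 2005.
\bibitem{Chr} T. Christiansen, Several complex variables and the distribution of resonances in potential scattering, \emph{Comm. Math. Phys.} 259 (2005), 711--728.
\bibitem{Hir} I. I. Hirschman, Jr., The spectra of certain Toeplitz matrices, \emph{Illinois J. Math.} 11 (1967), 145--159.
\bibitem{Ise} A. Iserles, On the generalized pantograph functional-differential equation, \emph{European J. Appl. Math.} 4 (1993), 1--38.
\bibitem{KS} L. Koekenbier, H. Schulz-Baldes, Asymptotic spectra of singular block Toeplitz matrices, arXiv:2612.01216.
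\bibitem{Lang} S. Lang, Division points on curves, \emph{Ann. Mat. Pura Appl.} (4) 70 (1965), 229--234.
\bibitem{Ngo} E. Ngondiep, Spectral distribution in the eigenvalues sequence of products of $g$-Toeplitz structures, \emph{Numer. Math. Theor. Meth. Appl.} 12 (2019), 750--777.
\bibitem{NSS} E. Ngondiep, S. Serra-Capizzano, D. Sesana, Spectral features and asymptotic properties for $\alpha$-circulants and $\alpha$-Toeplitz sequences: theoretical results and examples, arXiv:0906.2104.
\bibitem{Nis} K. Nishioka, \emph{Mahler Functions and Transcendence}, Lecture Notes in Math. 1631, Springer, Berlin, 1996.
\bibitem{OW} S. O'Rourke, P. M. Wood, Quantitative results for banded Toeplitz matrices subject to random and deterministic perturbations, arXiv:2106.04785.
\bibitem{SS} P. Schmidt, F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, \emph{Math. Scand.} 8 (1960), 15--38.
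\bibitem{SeSe} S. Serra-Capizzano, D. Sesana, A note on the eigenvalues of $g$-circulants (and of $g$-Toeplitz, $g$-Hankel matrices), \emph{Calcolo} 51 (2014), 639--659.
\bibitem{SV} J. Sj\"ostrand, M. Vogel, Toeplitz band matrices with small random perturbations, \emph{Indag. Math.} 32 (2021), 275--322.
\end{thebibliography}

\end{document}
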